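\documentclass{elsarticle}
\biboptions{sort}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{lemma*}{Lemma}
\newtheorem*{corollary*}{Corollary}
\newtheorem*{conjecture*}{Conjecture}

\begin{document}

\begin{frontmatter}

\title{Cake-Cutting with Different Entitlements:\\
A Short Proof that Three Cuts per Agent Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An interval is to be shared by $n\geq 2$ agents with nonatomic value measures
and arbitrary entitlements. Segal-Halevi proved that $O(n\log n)$ cuts are
enough to give every agent her due, and Crew, Narayanan and Spirkl lowered
this to $3n-4$. This note gives a simpler proof of the bound $3n-4$. It repeats
a single moving-knife step, which satisfies one agent with at most three cuts.
\end{abstract}

\end{frontmatter}

\section{Introduction}
In \emph{fair cake-cutting}, a subject that goes back to Steinhaus
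\cite{Steinhaus}, several agents share an interval whose parts they value
differently. Each agent $i$ has an \emph{entitlement} $t_i$, and the
entitlements add up to $1$. She must receive a share that is worth, by her own
measure, at least a fraction $t_i$ of the whole. A share that comes in many
fragments is of little use, so one asks:
\begin{quote}
\emph{How few cuts are enough to give each of $n$ agents her entitlement?}
\end{quote}
Only the cuts in the final division are counted. For the number of queries
needed to find a division, see Cseh and Fleiner \cite{CF}.

For equal entitlements the answer is $n-1$. In the procedure of Dubins and
Spanier \cite{DS}, a knife moves from left to right until the part behind it
satisfies some agent, who takes that part and leaves. With different
entitlements this rule fails. An agent with a small entitlement may walk away
with a part that is worth much more to the others than to her.

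Segal-Halevi \cite{SH} showed that some instances need $2n-2$ cuts. His main
theorem says that no instance needs more than
\begin{align*}
B(n) := 2n\log_2\widehat{n}-2\widehat{n}+2,
\qquad\text{where } \widehat{n}:=2^{\lceil\log_2 n\rceil}.
\end{align*}
Its proof applies, recursively, a topological theorem of Stromquist and Woodall
\cite{SW} about sets on which $n$ measures agree. Crew, Narayanan and Spirkl
\cite{CNS} then gave an elementary proof of the bound $3n-4$. To my knowledge,
theirs is the best known bound (see also the recent account in \cite{KRS}) and
the simplest proof so far. They cut at a weighted median of the agents'
half-value marks and recurse on both sides, letting one agent take part in both
subproblems. This cut does not always produce two smaller problems, so they
introduce two further candidate cuts and distinguish five cases.

The present note replaces that analysis by one change to the Dubins--Spanier
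rule: \emph{only an agent who values the part behind the knife at least as much
as everyone else may stop the knife}. When she stops it, either the part is
worth exactly her entitlement, or she has just drawn level with another agent
who can absorb the surplus. Either way she can leave, and enough cake remains
for the others. Two known bounds are proved below, for $n\geq 2$ agents with
nonatomic measures.
\begin{itemize}
\item Some instances require $2n-2$ cuts (Section \ref{sec:lower}). This is
the example of \cite{SH}, included for completeness.
\item Every instance can be solved with at most $3n-4\leq B(n)$ cuts
(Section \ref{sec:upper}). The proof of this bound is the contribution of the
note. It relies only on the compactness and connectedness of a closed interval.
\end{itemize}

The idea of paying one agent on both sides of a cut comes from \cite{CNS}.
Moreover, the last of the five cases there, which arises only when some
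entitlement exceeds $1/2$, has two tied agents share an end of the cake. The
new observation is that a step of this kind, with one agent or two, is
\emph{always} available. This makes the median, the two-sided recursion and the
five-case analysis unnecessary. The result for two agents is also known
\cite{SW,BJK,SH,CNS}. In \cite{CNS} it is obtained from a pigeonhole argument
for rational entitlements and a passage to the limit. Here it is obtained by
starting at a minimum of a cumulative sum, a trick familiar from the cycle
lemma \cite{DM} and from the puzzle of gas stations on a circular road.

\section{Definitions}
The cake is an interval $C\subseteq\mathbb{R}$. Each agent
$i\in\{1,\dots,n\}$ has a finite nonatomic Borel measure $V_i$ on $C$ and a
real entitlement $t_i\geq 0$, with $\sum_i t_i=1$. A \emph{division with $c$
cuts} partitions $C$ into $c+1$ intervals and hands each interval to some
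agent. Write $X_i$ for the union of the intervals of agent $i$. The division is
\emph{$t$-proportional} if
\begin{align*}
V_i(X_i)\geq t_i\cdot V_i(C) \qquad\text{for all } i.
\end{align*}

Single points have no value, so it does not matter who owns an endpoint, and
all intervals are written as closed. After an increasing change of coordinate
we may take $C=[0,1]$. We may also take $V_i(C)=1$ for all $i$. (An agent with
$V_i(C)=0$ accepts any share, so her measure can be replaced by length.) Since
$V_i$ is nonatomic, $V_i([a,x])$ is continuous in $x$.

For the induction it is convenient to speak of amounts instead of fractions. A
\emph{demand} of agent $i$ is a number $d_i\geq 0$, and a division \emph{meets}
it if $V_i(X_i)\geq d_i$.

\section{Lower Bound}
\label{sec:lower}
\begin{theorem}[\cite{SH}]
For each $n\geq 2$ there are measures and entitlements for which every
$t$-proportional division has at least $2n-2$ cuts.
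\end{theorem}
\begin{proof}
Split the cake into $2n-1$ consecutive blocks of equal length. Spread the
measure of agent $1$ uniformly over the $n$ odd-numbered blocks. For
$i\geq 2$, spread the measure of agent $i$ uniformly over block $2i-2$. Choose
positive entitlements with $t_1>1-1/n$.

Agent $1$ must own a point inside each of her $n$ blocks, and every other agent
must own a point inside her own block. Among these $2n-1$ points, neighbors
have different owners, so each of the $2n-2$ neighboring pairs is separated by
a cut.
\end{proof}

\section{Upper Bound}
\label{sec:upper}
We begin with two agents.

\begin{lemma*}
Suppose two agents have demands $d_1,d_2\geq 0$, and each of them values the
interval $I=[a,b]$ at $d_1+d_2$ or more. Then some division of $I$ with at most
two cuts meets both demands.
\end{lemma*}
\begin{proof}
Assume $d_1+d_2>0$, as otherwise any division will do. Scaling a measure down
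only makes the task harder, so assume $V_1(I)=V_2(I)=d_1+d_2$. The continuous
function
\begin{align*}
g(x):=V_1([a,x])-V_2([a,x])
\end{align*}
then vanishes at both $a$ and $b$. Glue $b$ to $a$ to form a circle. If $X$ is
an arc running rightwards from $p$ to $q$, then
$V_1(X)-V_2(X)=g(q)-g(p)$, whether or not $X$ passes the glued point.

Let $p$ be a point where $g$ is smallest, and extend an arc $X$ rightwards from
$p$ until $V_1(X)=d_1$. By the choice of $p$ we have $V_2(X)\leq d_1$, so
$V_2(I\setminus X)\geq d_2$. Cut at the two ends of $X$, give $X$ to agent $1$,
and give the rest to agent $2$.
\end{proof}

\begin{theorem}
\label{thm:upper}
Suppose $n\geq 2$ agents have demands $d_1,\dots,d_n\geq 0$ with sum $D$, and
each of them values the interval $I=[a,b]$ at $D$ or more. Then some division
of $I$ with at most $3n-4$ cuts meets all the demands.
\end{theorem}
\begin{proof}
We use induction on $n$. The case $n=2$ is the Lemma, so let $n\geq 3$.

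\emph{Where to cut.} Let $M(x):=\max_k V_k([a,x])$, and consider the sets
\begin{align*}
L&:=\bigcup_{k=1}^n\{x\in I : V_k([a,x])=M(x)\leq d_k\},\\
R&:=\bigcup_{k=1}^n\{x\in I : V_k([a,x])=M(x)\geq d_k\}.
\end{align*}
They are closed, by continuity, and they cover $I$. Also $a\in L$ since
$M(a)=0$, and $b\in R$ since $M(b)\geq D$. As $I$ is connected, there is a
point $x\in L\cap R$. Cut at $x$ and put $m:=M(x)$. By the definition of $L$
and $R$, there are agents $i$ and $j$, possibly the same, such that
\begin{align*}
V_i([a,x])=V_j([a,x])=m
\qquad\text{and}\qquad
d_j\leq m\leq d_i.
\end{align*}

\emph{The left part.} If $i=j$, then $m=d_j$, and agent $j$ takes all of
$[a,x]$. If $i\neq j$, divide $[a,x]$ by the Lemma, so that $j$ gets at least
$d_j$ and $i$ gets at least $m-d_j$. Then deduct $m-d_j$ from the demand of
$i$, which stays nonnegative because $m\leq d_i$. In both cases agent $j$ is
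satisfied and leaves, and the demands of the other $n-1$ agents now add up to
$D-m$.

\emph{The right part.} Nobody values $[a,x]$ at more than $m$, so everybody
values $[x,b]$ at $D-m$ or more. By induction, the remaining demands can be met
from $[x,b]$ with at most $3(n-1)-4$ cuts. Adding the cut at $x$ and at most
two cuts in the left part gives at most $3n-4$.
\end{proof}

The upper bounds of \cite{CNS} and \cite{SH} both follow.

\begin{corollary*}
For any $n\geq 1$ agents with finite nonatomic measures and any entitlements
$t$, there is a $t$-proportional division with at most
$B(n)=2n\log_2\widehat{n}-2\widehat{n}+2$ cuts. If $n\geq 2$, there is one with
at most $3n-4$ cuts.
\end{corollary*}
\begin{proof}
A lone agent takes the whole cake, and $B(1)=0$. For $n\geq 2$, apply Theorem
\ref{thm:upper} with $I=C$ and $d_i=t_i$. It remains to check that
$3n-4\leq B(n)$. Both sides equal $2$ when $n=2$. For $n=3,4$ we have
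$B(n)=4n-6$, and for $5\leq n\leq 8$ we have $B(n)=6n-14$. For $n\geq 9$, the
inequalities $\log_2\widehat{n}\geq 4$ and $\widehat{n}<2n$ give $B(n)>4n$. In
all three ranges $B(n)>3n-4$.
\end{proof}

The moving-knife rule of the Introduction amounts to choosing $x=\min R$ in the
proof of Theorem \ref{thm:upper}. This point lies in $L$, because $L$ is closed
and contains $a$ and every point of $I$ to the left of $x$. When all demands
are equal, $d_j\leq m\leq d_i$ forces $m=d_j$. One can then take $i=j$, and the
step is exactly that of Dubins and Spanier.

For $n\geq 3$ a gap remains between $2n-2$ and $3n-4$. This note does not
narrow it, and as far as I know the following is still open.

\begin{conjecture*}[Segal-Halevi \cite{SH}]
Whatever the nonatomic measures and the entitlements of the $n$ agents, $2n-2$
cuts are enough for a $t$-proportional division.
\end{conjecture*}

\begin{thebibliography}{9}

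\bibitem{BJK}
S.~J. Brams, M.~A. Jones, C.~Klamler, Proportional pie-cutting,
International Journal of Game Theory 36 (2008) 353--367.

\bibitem{CNS}
L.~Crew, B.~Narayanan, S.~Spirkl, Disproportionate division,
Bulletin of the London Mathematical Society 52~(5) (2020) 885--890.
The description of their proof above follows arXiv:1909.07141.

\bibitem{CF}
\'A.~Cseh, T.~Fleiner, The complexity of cake cutting with unequal shares,
in: Proceedings of SAGT 2018, Springer, 19--30. arXiv:1709.03152.

\bibitem{DS}
L.~E. Dubins, E.~H. Spanier, How to cut a cake fairly,
American Mathematical Monthly 68 (1961) 1--17.

\bibitem{DM}
A.~Dvoretzky, T.~Motzkin, A problem of arrangements,
Duke Mathematical Journal 14 (1947) 305--313.

\bibitem{KRS}
Y.~Kawase, B.~Roy, M.~A. Sanpui, Exact cut complexity of equal-length
proportional cake cutting, arXiv:2610.19733, 2026.

\bibitem{SH}
E.~Segal-Halevi, Cake-cutting with different entitlements: How many cuts are
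needed?, Journal of Mathematical Analysis and Applications 480~(1) (2019)
123382. arXiv:1803.05470.

\bibitem{Steinhaus}
H.~Steinhaus, The problem of fair division, Econometrica 16~(1) (1948)
101--104.

\bibitem{SW}
W.~Stromquist, D.~R. Woodall, Sets on which several measures agree,
Journal of Mathematical Analysis and Applications 108~(1) (1985) 241--248.

\end{thebibliography}
\end{document}
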